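# Universal Approximation with Dormant Heads in a Single-Layer Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention heads are often dormant on a given input: their output is small and can be removed without effect. A recent argument for the universality of single-layer Transformers assigns one head to each region of the input space and asserts that only one head needs to be awake at a time. We determine how many heads must actually be awake when their total number is unlimited. For $n$ tokens of dimension $d$, an attention layer followed by normalization is a uniform universal approximator with $nd+1$ awake heads, and not with fewer. The lower bound holds for scalar targets and for all heads and readouts of bounded size, with no restriction on the weights. Without normalization, no fixed number of awake heads suffices if the embedding is affine. With ReLU features $2nd+1$ suffice, and this number is optimal for hard lookup heads.

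## I. Introduction

A Transformer layer adds up the outputs of many attention heads [1]. In trained models, a head can be active on some inputs and dormant on others [2]. Dormant heads are well identified by thresholding the norm of their output, either absolutely or relative to the rest of the layer, and they can then be zeroed with little loss [3].

Gumaan [4] bases a universality argument on this behavior. Each small region of the input space receives a head that stores the target value there. On any input one head responds and all others are dormant, so the feed-forward network can be the identity. The argument does not treat the points where regions meet. This leaves a natural question: *with an unlimited supply of heads, how many must be awake at once?*

Existing theory does not appear to address it. Universality theorems rely on large feed-forward networks [5]–[7], or on linear maps that mix and add tokens before attention [8]. Lower bounds such as [9]–[11] count all heads, awake or not. Very sparse networks can be universal when a discontinuous rule selects their units [12], [13], but a softmax head must switch itself off continuously. Sparsely activated ReLU networks have been studied mainly for their learnability [14], [15].

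We answer the question as follows.

| Layer | Awake heads needed for universality | Result |
|---|---|---|
| Position-dependent affine embedding, softmax, normalization | exactly $nd+1$ | Theorem 1 |
| Heads of bounded size, arbitrary readout of $m$ coordinates | at least $nd-m$ | Theorem 2 |
| Affine embedding, softmax, no readout | no finite number | Theorem 3(a) |
| ReLU features, softmax, no readout | between $nd+1$ and $2nd+1$ | Theorems 1(b), 3(b) |
| ReLU features, hard lookup heads, no readout | exactly $2nd+1$ for outputs in $\mathbb R^{nd}$ | Theorem 3(b), (c) |

If each head were awake only on a small set, the lower bound $nd+1$ would follow from Lebesgue's covering theorem. However, heads may be awake on large sets, may cancel one another, and may follow the level sets of a scalar target. Most of our work goes into excluding these possibilities.

Section II collects background, and Section III defines the model. Section IV develops the geometric tool behind the lower bounds. Section V states and proves the theorems, Section VI discusses examples and limits, and Section VII concludes.

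## II. Mathematical Foundations

Throughout, $\|\cdot\|$ is the Euclidean norm. Cubes are closed, axis-parallel and have nonempty interior.

### A. Tame Families

Fix an o-minimal expansion of the real field that contains $\exp$. One exists by [16]. A set or map is *definable* if a first-order formula in this structure describes it. A family is *tame* if one formula describes all its members as finitely many real parameters vary. Networks of a fixed size built from arithmetic, square roots, $\exp$ and ReLU form a tame family, even with unbounded weights.

We use four standard facts [17].

- **(F1)** The members of a tame family of sets have a uniformly bounded number of connected components.
- **(F2)** A definable function on a cube is $C^1$ outside a closed null set. A definable set has null boundary and has the same dimension as its closure.
- **(F3)** If $\phi$ is a definable map on $A$, then $\{y:\dim\phi^{-1}(y)\ge i\}$ is definable and has dimension at most $\dim A-i$. Definable sets of dimension zero are finite.
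- **(F4)** A compact definable set is homeomorphic to a polyhedron of the same dimension.

The next lemma is also standard. Its counting argument goes back to Vitushkin; see [18].

**Lemma 1.** *Let $B\subset\mathbb R^q$ be a cube.*

*(a) For a tame family of subsets of $B$ and $c>0$, there is $r>0$ such that every member of volume at least $c$ contains a cube of side $r$.*

*(b) Every uniformly bounded sequence from a tame family of functions on $B$ has a subsequence that converges uniformly, on some subcube, to a Lipschitz function.*

*Proof.* (a) For a member $A$, take a grid of mesh $r$ with no vertex on $\partial A$. If a grid cube meets $\partial A$, choose a face of least dimension that meets it. This face has positive dimension, and its relative interior contains a whole component of the intersection of $\partial A$ with the affine hull of the face. There are $O(r^{1-q})$ such hulls. By (F1), the cubes meeting $\partial A$ therefore have total volume $O(r)$, uniformly in $A$. Every other cube lies inside $A$ or misses it, so for small $r$ one lies inside.

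(b) Let $g$ be a term of the sequence, and let $E$ be the set of points near which $g$ is $C^1$. On a line parallel to the $l$th axis, the parts of $E$ where $\partial_lg>0$ and where $\partial_lg<0$ consist of boundedly many intervals. Hence $\int_E\|\nabla g\|$ is uniformly bounded. By (F2), Markov's inequality and (a), $g$ has a uniformly bounded gradient on a cube of fixed side. Infinitely many of these cubes share a subcube, and the Arzelà–Ascoli theorem applies there. ∎

### B. Covering Dimension

The *multiplicity* of a finite indexed family of sets is the largest number of members with a common point. For compact sets, it does not change when they are replaced by sufficiently small neighborhoods. We use two classical facts [19].

- **(C1)** If no member of a finite open cover of a $D$-cube meets two opposite faces, the cover has multiplicity at least $D+1$.
- **(C2)** Every finite open cover $\{O_\alpha\}$ of a compact polyhedron of dimension less than $j$ has a shrinking to a cover by compact sets $K_\alpha\subset O_\alpha$ of multiplicity at most $j$.

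## III. Attention with Dormant Heads

Let $n\ge2$, $D=nd$ and $X=[0,1]^{n\times d}$. An input has tokens $x_1,\dots,x_n$ and scalar coordinates $x^1,\dots,x^D$. The target is a continuous map $f:X\to\mathbb R^p$, and the output is read at position $n$. Taking $p=D$ encodes a whole output sequence in one vector, as in [4]. Outputs at every position are discussed at the end of Section V.

Each token is embedded continuously as a vector $z_j$. Head $h$, with its output projection included, computes

$$g_h(x)=\sum_{j=1}^n\frac{e^{s_j}}{\sum_l e^{s_l}}\,V_hz_j\in\mathbb R^m,\qquad s_j=\langle Q_hz_n,K_hz_j\rangle .$$

An embedding is *affine* if each $z_j$ is an affine function of $x_j$, possibly depending on $j$. Our constructions start from

$$z_j=e_j\otimes(x_j,1),\tag{1}$$

which lets a head use any affine score and any affine value at each position. *ReLU features* are additional coordinates $\mathrm{ReLU}\langle w,z_j\rangle$.

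Heads have *bounded size* if they come from a tame family of continuous maps $X\to\mathbb R^m$. This covers all heads over affine embeddings of any width. It also covers all heads that read a bounded number of ReLU features each.

A *lookup head* has a constant value $y_h$ at token 1 and value zero at the other tokens. These are heads of the kind proposed in [4]. A *hard lookup head* uses the leftmost maximum in place of softmax. It outputs $y_h$ on the closed set $\{s_1\ge\max_js_j\}$, where we call it awake, and zero elsewhere.

A layer with $H$ heads, skip matrix $S$ and readout $\Phi$ computes

$$T(x)=\Phi\Big(Sx_n+\sum_{h=1}^Hg_h(x)\Big).$$

The readout contains any normalization and feed-forward network. The layer is *normalized* if $\Phi(u)=Wu/\|u\|$ for a matrix $W$, with $\Phi(0)=0$. It is *bare* if $T=\sum_hg_h$. We never restrict $H$.

**Definition.** Given $\tau_0,\tau_1\ge0$, put $\tau(x)=\tau_0+\tau_1\max_h\|g_h(x)\|$. A head is *awake* at $x$ if $\|g_h(x)\|>\tau(x)$, and *dormant* otherwise. A layer is a *$(k,\epsilon)$-approximant* of $f$ if, for some $\tau_0,\tau_1$ and every $x\in X$:

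1. at most $k$ heads are awake;
2. $\|\Phi(Sx_n+\sum_hc_hg_h(x))-f(x)\|\le\epsilon$ for all $c_h\in[0,1]$ with $(1-c_h)\|g_h(x)\|\le\tau(x)$.

The second condition says that contributions of threshold size are negligible. In particular, the layer itself is accurate, and it stays accurate when any dormant heads are deleted.

This includes the direct reading of dormancy. Suppose a bare layer has error at most $\epsilon$, and at each input all but $k$ heads have total norm at most $\epsilon$. Then it is a $(k,(k+2)\epsilon)$-approximant, with $\tau_0=\epsilon$ and $\tau_1=0$.

## IV. Rough Functions and Covers of the Cube

In this section $D\ge1$ is arbitrary and $X=[0,1]^D$.

Call a continuous $f:X\to\mathbb R$ *rough* if $f\circ\gamma$ fails to be Lipschitz for every nonconstant Lipschitz path $\gamma$ in $X$. For $0<\alpha<1$ and large $\beta$, the Weierstrass function $w_\alpha(t)=\sum_{i\ge1}\beta^{-\alpha i}\sin(\beta^it)$ has oscillation comparable to $r^\alpha$ on every interval of length $r\le1$ [20, Example 11.3]. It follows that

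$$f_*(x)=\sum_{l=1}^Dw_{l/(D+1)}(x^l)\tag{2}$$

is rough. Indeed, let $\gamma^l$ be the first nonconstant coordinate of $\gamma$, and take a point where its derivative exists and is nonzero. On an interval of small length $r$ about that point, term $l$ oscillates by at least $cr^{l/(D+1)}$. Earlier terms are constant, and later terms oscillate by $O(r^{(l+1)/(D+1)})$.

Call a set *$(j,\delta,\theta)$-thin* if there is a shift $w\in\mathbb R^D$ such that each of its points has at least $j$ coordinates $l$ with $\operatorname{dist}(x^l,w^l+\delta\mathbb Z)>\theta$. We first show that a tame function can be close to a rough one only on a thin set.

**Lemma 2.** *Let $f$ be rough, $1\le j\le D$ and $\delta>0$. Let $\mathcal W$ be a tame family of subsets of $X$, and $\mathcal T$ a tame family of functions on $X$. For all sufficiently small $\theta>0$, the set*

$$\{x\in W:|f(x)-T(x)|\le\theta\}$$

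*is $(j,\delta,\theta)$-thin for every $T\in\mathcal T$ and every $W\in\mathcal W$ with $\dim W\le D-j+1$.*

*Proof.* The conclusion persists when $\theta$ decreases. So suppose it fails for every $\theta=1/\nu$, with witnesses $W_\nu,T_\nu$ and resulting sets $A_\nu$. We may truncate $T_\nu$ at $\pm(\sup|f|+1)$, since this can only enlarge $A_\nu$. Put $q=D-j+1\ge1$.

We claim the following. For any projection $\pi$ onto $q$ coordinates and any cube $B\subset\mathbb R^q$, some subcube of $B$ misses $\pi(A_\nu)$ along a subsequence.

By (F3), the fibers of $\pi|_{W_\nu}$ are finite over almost every point, and by (F1) their finite sizes are bounded. Using Lemma 1(a), pass to a subsequence and a subcube over which all fibers have the same size $N$. Ordering each fiber lexicographically gives tame sections $s_{\nu,1},\dots,s_{\nu,N}$.

By Lemma 1(b), after passing to a further subsequence and subcube, $s_{\nu,i}\to s_i$ and $T_\nu\circ s_{\nu,i}\to t_i$ uniformly, with Lipschitz limits. Each $s_i$ is injective, because $\pi\circ s_i$ is the identity. Since $f$ is rough, $f\circ s_i-t_i$ does not vanish identically on any subcube. Shrinking $N$ more times gives a cube on which all these differences are bounded away from zero. This cube misses $\pi(A_\nu)$ for large $\nu$, which proves the claim.

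Now start with the box of shifts $\Omega=[0,\delta]^D$. For each $\pi$ and each $v\in\delta\mathbb Z^q$ with $\|v\|_\infty\le2+\delta$, use the claim to shrink $\Omega$ and pass to a subsequence so that $\pi(\Omega)+v$ misses $\pi(A_\nu)$. This takes finitely many steps.

Let $w$ be the center of the final box. Along the subsequence, every grid $\pi(w)+\delta\mathbb Z^q$ stays a fixed positive distance from $\pi(A_\nu)$. So for large $\nu$, no point of $A_\nu$ has $q$ coordinates within $1/\nu$ of their grids. Thus $A_\nu$ is $(j,\delta,1/\nu)$-thin, a contradiction. ∎

The next lemma is a covering theorem whose members may be large, provided their intersections become progressively thinner. It is related to waist theorems for colorings of the cube [21]. Pushing sets onto the skeleton of a grid is an idea of Federer and Fleming [22].

**Lemma 3.** *Let $B$ be a $D$-cube of side $2\theta_0$. Suppose $\delta_j=\theta_{j-1}/4$ and $0<\theta_j\le\delta_j$ for $1\le j\le D$. Then $B$ has no finite open cover of multiplicity at most $D$ in which every intersection of $j$ members is $(j,\delta_j,\theta_j)$-thin, for all $1\le j\le D$.*

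*Proof.* Distances in this proof are in the maximum norm. Note that $\sum_{l>j}\delta_l\le\theta_j/3$ for $j\ge0$. Suppose $\{V_\alpha\}$ is such a cover, and let $\{\xi_\alpha\}$ be a subordinate partition of unity. We build a map close to the identity whose image has measure zero.

For a set $I$ of $j\le D$ indices, take the grid that witnesses the thinness of $V_I=\bigcap_{\alpha\in I}V_\alpha$. Define $P_I:\mathbb R^D\to\mathbb R^D$ coordinatewise. On each grid interval it fixes the ends, sends the points at distance at least $\theta_j/2$ from both ends to the midpoint, and is linear in between. The map $P_I$ is Lipschitz and moves points by at most $\delta_j$. It sends the $\theta_j/2$-neighborhood of $V_I$ into a countable union $L_I$ of affine subspaces of dimension $D-j$.

With an empty maximum equal to zero, put

$$t_I(x)=\min\Big\{1,\;D^2\Big(\min_{\alpha\in I}\xi_\alpha(x)-\max_{\alpha\notin I}\xi_\alpha(x)\Big)_+\Big\}.$$

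If $t_I(x)>0$, then $x\in V_I$ and $I$ consists of the $|I|$ largest weights. So at most one $I$ of each size has $t_I(x)>0$. The largest weight is at least $1/D$, and at most $D$ weights are positive. Some gap in the sorted weights, followed by zero, is therefore at least $1/D^2$. Hence some $I$ has $t_I(x)=1$.

Define

$$R^x_j(z)=z+\sum_{|I|=j}t_I(x)\big(P_I(z)-z\big),\qquad \Psi(x)=R^x_1\circ\cdots\circ R^x_D(x).$$

The map $\Psi$ is continuous and moves points by at most $\theta_0/3$. For $y$ within $\theta_0/2$ of the center of $B$, the map $x\mapsto y+x-\Psi(x)$ sends $B$ into itself. By Brouwer's fixed point theorem, $y\in\Psi(B)$. So $\Psi(B)$ has positive measure.

On the other hand, fix $I$ of size $j$ and consider the points with $t_I(x)=1$. The maps $R^x_D,\dots,R^x_{j+1}$ move $x\in V_I$ by at most $\theta_j/3$. Then $R_j^x=P_I$ sends it into $L_I$. The remaining maps involve only sets $I'\subsetneq I$, and for these the maximum in $t_{I'}$ is attained in $I\setminus I'$. They therefore depend on $x$ only through $j-1$ differences of the weights $\xi_\alpha(x)$, $\alpha\in I$.

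Thus $\Psi(x)$ lies in the image of $L_I\times\mathbb R^{j-1}$ under a locally Lipschitz map that depends only on $I$. This domain has dimension $D-1$, so its image is null. There are finitely many $I$, and we have a contradiction. ∎

Together, the lemmas show that a rough function cannot be approximated fiber by fiber over a space of smaller dimension.

**Proposition 4.** *Let $f$ be rough, $\theta_0>0$, and let $\mathcal W,\mathcal T$ be as in Lemma 2. There is $\epsilon>0$ with the following property. Let $B\subset X$ be a cube of side $2\theta_0$, and let $b:B\to\mathbb R^N$ be continuous and definable. Let $\{b_\sigma\}$ be finitely many definable maps $X\to\mathbb R^N$ whose fibers all belong to $\mathcal W$. Suppose that on each fiber of $b$, the map $b$ agrees with a single $b_\sigma$, and $f$ is within $\epsilon$ of a single member of $\mathcal T$. Then $\dim b(B)=D$.*

Here $\epsilon$ depends neither on $N$ nor on the number of maps $b_\sigma$.

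*Proof.* For $j=1,\dots,D$ in turn, set $\delta_j=\theta_{j-1}/4$ and choose $\theta_j\le\delta_j$ by Lemma 2. Put $\epsilon=\theta_D$, and write *$j$-thin* for $(j,\delta_j,\theta_j)$-thin. Suppose that $Y=b(B)$ has dimension less than $D$.

Set $Y_0=\emptyset$ and $Y_D=Y$. For $0<j<D$, let $Y_j$ be the closure of

$$\{y\in Y:\dim b_\sigma^{-1}(y)\ge D-j+1\text{ for some }\sigma\}.$$

These sets are compact and increasing, and $\dim Y_j<j$ by (F2) and (F3).

If $y\in Y_j\setminus Y_{j-1}$, every $b_\sigma^{-1}(y)$ has dimension at most $D-j+1$. By Lemma 2, $b^{-1}(y)$ is then $l$-thin for all $l\le j$. Thinness with a given shift is an open condition on points, and $B$ is compact. So $y$ has an open neighborhood in $Y$ whose preimage is $l$-thin for all $l\le j$. Give this neighborhood *level* $j$.

We construct finite covers of $Y_1,\dots,Y_D$ in turn, by open subsets of $Y$. We maintain that, for every $l$, the members of level at most $l$ have multiplicity at most $l$.

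Given the cover of $Y_{j-1}$, add finitely many neighborhoods of level $j$ to cover $Y_j$. By (F4) and (C2), shrink to a compact cover of $Y_j$ of multiplicity at most $j$. Enlarge each compact set slightly to an open subset of its original member, keeping its level and this multiplicity. The conditions for $l<j$ survive because the old members have only shrunk.

In the final cover, $j$ members with a common point cannot all have level less than $j$. So the intersection of their preimages is $j$-thin. These preimages form a cover of $B$ that contradicts Lemma 3. ∎

## V. Universal Approximation Theorems with Dormant Heads

We begin with the normalized layer. The case $r=D$ below says that universality takes exactly $nd+1$ awake heads. The other cases show that each additional awake head accounts for exactly one more variable.

**Theorem 1 (Exact Number of Awake Heads).** *Let $1\le r\le D$.*

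*(a) Let $f:X\to\mathbb R^p$ be continuous and depend on only $r$ coordinates. For every $\epsilon>0$, $f$ has an $(r+1,\epsilon)$-approximant that is a normalized layer of lookup heads, with embedding (1), $m=p+1$ and any prescribed skip matrix.*

*(b) There is a continuous scalar function of $r$ coordinates with the following property. For any tame families of continuous heads and of readouts, there is $\epsilon>0$ such that no layer built from them is an $(r,\epsilon)$-approximant.*

*Proof of (a).* We use the classical description of Voronoi cells by tangent planes to a paraboloid. Liu et al. [8] use max-affine partitions to choose among the keys of one head. Here the heads themselves compete, through the normalization.

Let $P$ set the irrelevant coordinates to zero. Choose $R>\sup\|f\|$ and lift $f$ to the unit vector $\hat f=(f,\sqrt{R^2-\|f\|^2})/R$. Fix $0<\eta<1/3$ with $6R\eta\le\epsilon$. Choose $\delta>0$ so that $\|\hat f(x)-\hat f(c)\|\le\eta$ whenever $c\in PX$ and $\|Px-c\|\le\delta$.

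For $c\in PX$, define

$$\psi_c(x)=\|c\|^2+2\langle c_1,x_1-c_1\rangle+2(n-1)\min_{j\ge2}\langle c_j,x_j-c_j\rangle .$$

This function depends only on $Px$. Since a minimum is at most an average,

$$\psi_c(x)\le\|c\|^2+2\langle c,x-c\rangle=\|Px\|^2-\|Px-c\|^2,\tag{3}$$

with equality when $c=Px$. By compactness, some finite set $C\subset PX$ satisfies $\max_{c\in C}\psi_c(x)\ge\|Px\|^2-\delta^2/4$ on $X$.

For any $r+2$ centers, the $r+1$ differences of their functions $\psi_c$ form a Lipschitz map from an $r$-cube to $\mathbb R^{r+1}$. Its image is null. So for almost every choice of offsets $o_c\in[0,\delta^2/4]$, no $r+2$ of the functions $\chi_c=\psi_c+o_c$ agree at any point. Fix such a choice.

By compactness there is $0<\gamma\le\delta^2/4$ such that, at every $x$, at most $r+1$ centers satisfy $\chi_c(x)\ge\max_{c'}\chi_{c'}(x)-2\gamma$. Call these centers *near* $x$. By (3), a near center has $\|Px-c\|^2\le\delta^2/2+2\gamma\le\delta^2$.

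Let $K$ be an upper bound for all the $\chi_c$. Give center $c$ a lookup head with value $\Lambda\hat f(c)$ and scores

$$s_1=\lambda\big(\|c\|^2+o_c-K+2\langle c_1,x_1-c_1\rangle\big),\qquad s_j=-2\lambda(n-1)\langle c_j,x_j-c_j\rangle\quad(j\ge2).$$

Then $s_1-\max_{j\ge2}s_j=\lambda(\chi_c-K)\le0$, and hence

$$\tfrac1n\Lambda e^{\lambda(\chi_c-K)}\le\|g_c\|\le\Lambda e^{\lambda(\chi_c-K)} .$$

Take $\tau_0=0$ and $\tau_1=e^{-\lambda\gamma}$, with $\lambda$ so large that $n\tau_1<1$ and $|C|\tau_1\le\eta$. A head whose center is not near $x$ has norm at most $n\tau_1^2$ times the largest norm, so it is dormant. Thus at most $r+1$ heads are awake, and the largest head is near.

Let $\mu$ be the sum of the norms of the near heads. For large $\Lambda$ we have $\|Sx_n\|\le\eta\mu$ throughout $X$. Let $u$ be any argument of $\Phi$ allowed by condition 2 of the definition. Each near head loses at most $\tau$, and each other head contributes at most $\tau$. Therefore

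$$\|u-\mu\hat f(x)\|\le\eta\mu+|C|\tau(x)+\|Sx_n\|\le3\eta\mu .$$

It follows that $u\ne0$ and $\|u/\|u\|-\hat f(x)\|\le6\eta$. Taking $W$ to be $R$ times the projection onto the first $p$ coordinates gives error at most $\epsilon$. ∎

*Proof of (b).* Take the function (2) in $r$ coordinates and fix the other coordinates. The argument uses only continuity and tameness, so we may assume $r=D$. Suppose a layer is a $(k,\epsilon)$-approximant of $f_*$ with $k\le D$. Define

$$a_h=(\|g_h\|-\tau)_+,\qquad \tilde u=Sx_n+\sum_{h:\,a_h>0}a_h\frac{g_h}{\|g_h\|}.$$

Both $a=(a_h)$ and $\tilde u$ are continuous and definable. The support of $a(x)$ is the set of awake heads, and condition 2 gives $|f_*-\Phi(\tilde u)|\le\epsilon$.

For a set $\sigma$ of at most $k$ heads, let $a^\sigma$ and $\tilde u^\sigma$ be the same quantities computed with all other heads set to zero. If any head is awake, then a largest head is awake. Hence $a=a^\sigma$ and $\tilde u=\tilde u^\sigma$ wherever the awake set is $\sigma$.

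These maps involve only $k$ heads and the parameters $S,\tau_0,\tau_1$. So the functions $\Phi(\tilde u^\sigma)$ lie in one tame family $\mathcal T$ that does not depend on the layer or on $H$. Likewise, the fibers of $b_\sigma=a^\sigma/\|a^\sigma\|_1$, with $0/0=0$, lie in one tame family $\mathcal W$.

Apply Lemma 2 with $W=X$, $j=1$ and $\delta=1/3$ to obtain $\theta_0\le1/3$. If $\epsilon\le\theta_0$, the set where no head is awake is $(1,1/3,\theta_0)$-thin. It therefore misses a cube $B$ of side $2\theta_0$ centered at a grid point in $[1/3,2/3]^D$.

On $B$, the map $b=a/\|a\|_1$ is continuous, and the awake set is constant on each of its fibers. For $\epsilon$ below a constant independent of the layer, Proposition 4 gives $\dim b(B)=D$. But $b(B)$ lies in finitely many simplices of dimension at most $k-1<D$. ∎

A wide feed-forward network can reduce the count only in proportion to the number of coordinates it receives.

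**Theorem 2 (Arbitrary Readout).** *Fix a tame family of continuous heads with values in $\mathbb R^m$, and let $k+m<D$. There is $\epsilon>0$ such that $f_*$ has no $(k,\epsilon)$-approximant with these heads, whatever the function $\Phi:\mathbb R^m\to\mathbb R$.*

*Proof.* In the notation above, take $B=X$, $b=(a,\tilde u)$ and $b_\sigma=(a^\sigma,\tilde u^\sigma)$. The fibers of the $b_\sigma$ again lie in one tame family. On each fiber of $b$, the function $\Phi(\tilde u)$ is constant. For small $\epsilon$, Proposition 4 applies with $\mathcal T$ the constant functions and gives $D=\dim b(X)\le k+m$, a contradiction. ∎

We now turn to the bare layer, which is the setting of the construction in [4]. Here the heads must add up to the correct scale by themselves.

**Theorem 3 (Bare Layer).**

*(a) There is a continuous scalar $f$ such that, for every $k$ and some $\epsilon=\epsilon(k)>0$, no bare layer with an affine embedding is a $(k,\epsilon)$-approximant of $f$.*

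*(b) For every continuous $f:X\to\mathbb R^p$ and $\epsilon>0$, there is a bare $(2D+1,\epsilon)$-approximant whose heads are lookup heads reading at most $2D$ ReLU features each. Hard lookup heads achieve the same error and count.*

*(c) A sum of hard lookup heads with at most $2D$ awake at each input has uniform error at least $1/(16D+4)$ on the identity map $X\to\mathbb R^D$. This holds for arbitrary continuous scores.*

*Proof of (a).* On an interval, a ReLU unit that is active somewhere is active at an endpoint [15]. We prove an analogue for softmax heads.

Let $f=w_{1/2}(x^1)$, where $x^1$ belongs to token 1. Set $x^1=(t+1)/3$ for $t\in[-1,2]$ and fix the other coordinates. A scalar head becomes

$$g(t)=(1-\alpha(t))A+\alpha(t)\ell(t),\qquad\alpha(t)=(1+e^{-\lambda t-\mu})^{-1},$$

with $A$ constant and $\ell$ affine. We claim that

$$|g(t)|\le2\big(|g(-1)|+|g(0)|+|g(1)|+|g(2)|\big)\qquad(0\le t\le1).\tag{4}$$

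If $\lambda=0$, then $g$ is affine and (4) is clear. By the symmetry $t\mapsto1-t$, we may assume $\lambda>0$.

Let $L$ be the affine function that agrees with $e^{-\lambda t}$ at $1$ and $2$. Put $E(t)=e^{-\lambda t}-L(t)$ and $\kappa=E(t)/E(0)$. Convexity gives $0\le\kappa\le1-t$. The function $e^{\lambda t}L(t)$ is positive and log-concave on $[0,2]$ and takes equal values at $1$ and $2$. So it is nondecreasing on $[0,1]$, which gives $\kappa\le e^{-\lambda t}$.

The function $G=g/\alpha$ is an affine function plus a multiple of $E$. Hence

$$G(t)=\kappa G(0)+(2-t-2\kappa)G(1)-(1-t-\kappa)G(2).$$

Multiply by $\alpha(t)$, and use $\alpha(t)e^{-\lambda t}\le\alpha(0)$ and $\alpha(t)\le\alpha(1)\le\alpha(2)$. This gives $|g(t)|\le|g(0)|+2|g(1)|+|g(2)|$, proving (4).

In a bare $(k,\epsilon)$-approximant, the dormant heads at any point have total absolute value at most $2\epsilon$. To see this, compare deleting the positive ones with deleting the negative ones. At most $4k$ heads are awake at one of the four points in (4), and all the others together contribute at most $16\epsilon$ on $[0,1]$.

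So on that interval $f$ is within $17\epsilon$ of a sum of at most $4k$ heads. Such sums form a tame family. If $\epsilon$ could tend to zero, Lemma 1(b) would make $w_{1/2}$ Lipschitz on an interval, which is false. ∎

*Proof of (b).* We combine inclusion–exclusion with the staggering in Lebesgue's brick covering.

Choose disjoint intervals $[l_1,r_1]<\dots<[l_s,r_s]$ in $(0,1)$, called *seams*, and put $l_0=0$, $r_{s+1}=1$. Give sign $+1$ to the intervals $[l_i,r_{i+1}]$ for $0\le i\le s$, and sign $-1$ to the seams. Call this a *signed partition*. A point lies in three of its intervals if it lies in a seam, and in one otherwise.

For every function $G$ and every $t\in[0,1]$,

$$\sum_I\operatorname{sgn}(I)\,G(\operatorname{dist}(t,I))=G(0).\tag{5}$$

Indeed, the intervals strictly to the left of $t$ cancel in pairs with a common right endpoint. Those strictly to the right cancel in pairs with a common left endpoint. All the signs sum to one, so the signs of the intervals containing $t$ also sum to one.

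Build boxes $B=I_1\times\dots\times I_D$ one coordinate at a time. For each tuple $(I_1,\dots,I_{l-1})$ already chosen, let $I_l$ range over a signed partition whose intervals have length at most $\delta$. Give different tuples of the same length disjoint seams.

Fix $x$ and count the tuples that contain its first $l$ coordinates. In passing from $l-1$ to $l$, at most one tuple has $x^l$ in a seam, so the count grows by at most two. Thus the boxes have multiplicity at most $2D+1$. Choose $0<\rho\le\delta$ so that their $\rho$-neighborhoods in the maximum norm have the same multiplicity.

For $\varphi\in[0,\infty)^D$, let $\varphi_{[j]}$ be the sum of the entries that belong to token $j$. The scores $s_1=-\varphi_{[1]}$ and $s_j=\varphi_{[j]}$ for $j\ge2$ put weight $\Gamma(\varphi)/n$ on token 1, where

$$\Gamma(\varphi)=\frac{n}{1+e^{\varphi_{[1]}}\sum_{j\ge2}e^{\varphi_{[j]}}},\qquad\Gamma(0)=1,\qquad\Gamma(\varphi)\le\min\{1,ne^{-\|\varphi\|_\infty}\}.$$

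For the box $B$, use $\varphi_B(x)=(\lambda\operatorname{dist}(x^l,I_l))_{l\le D}$. This takes two ReLU features per coordinate. Give its head the value $n\operatorname{sgn}(B)f(c_B)$, where $c_B$ is the center of $B$ and $\operatorname{sgn}(B)=\prod_l\operatorname{sgn}(I_l)$.

Applying (5) to $I_D$, then to $I_{D-1}$, and so on, gives the exact identity

$$\sum_B\operatorname{sgn}(B)\,\Gamma(\varphi_B(x))=1 .$$

Let $\omega$ be the modulus of continuity of $f$ for the maximum norm on $X$, and let $H$ be the number of boxes. Then

$$\|T(x)-f(x)\|\le\sum_B\Gamma(\varphi_B(x))\,\|f(c_B)-f(x)\|\le(2D+1)\,\omega(2\delta)+2Hne^{-\lambda\rho}\sup\|f\| .$$

Choose $\delta$ and then $\lambda$ to make this at most $\epsilon/2$. Take $\tau_0=\epsilon/(2H)$ and $\tau_1=0$. For large $\lambda$, only boxes within $\rho$ of $x$ have awake heads. The changes allowed in condition 2 add at most $\epsilon/2$ to the error.

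For hard heads, use the same scores and the values $\operatorname{sgn}(B)f(c_B)$. The same proof applies with $\Gamma$ the indicator of $\{\varphi=0\}$. ∎

*Proof of (c).* The idea is that a large jump in one head must be cancelled by a second head, so each dimension costs two heads.

Suppose the error is at most $\epsilon<1/(16D+4)$. Work on $B=[1/2,1]^D$, where the awake set $\sigma(x)$ must be nonempty. Call a head *heavy* if $\|y_h\|>2\epsilon$. Give $x$ the color $\lceil|\sigma(x)|/2\rceil\in\{1,\dots,D\}$.

Let $A_{c,K}$ be the set of points of color $c$ whose set of awake heavy heads is $K$. It lies within $(4D+1)\epsilon$ of $\sum_{h\in K}y_h$, so its diameter is less than $1/2$.

Let $x\in A_{c,K}$, and let $x'$ be a sufficiently close point of the same color. Each head is awake on a closed set, so $\sigma(x')\subset\sigma(x)$. Since the colors agree, these sets differ by at most one head $h$, and in that case $\|y_h\|\le2\epsilon+\|x-x'\|$. There are finitely many heads, so $h$ is not heavy once $x'$ is close enough. Thus $x$ has positive distance from every $A_{c,K'}$ with $K'\ne K$.

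Replace each $A_{c,K}$ by the open set of points that lie at distance less than a small $\rho$ from it and are strictly closer to it than to any other class of color $c$. These sets cover $B$ and have diameter less than $1/2$. Sets of the same color are disjoint, so the multiplicity is at most $D$. This contradicts (C1). ∎

**Discussion.** Theorem 1(b) rules out the construction of [4] with one awake head, even if any readout of fixed size is added. Theorem 2 shows that at the token width $m=d$, an unlimited feed-forward network still leaves at least $(n-1)d$ heads awake. A single block with positional encodings is nevertheless universal by a different mechanism, which copies the input into a wide feed-forward network [7]. With embedding (1), one head performs this copy at $m=nd$, so the bound $k+m\ge nd$ is within one of optimal there.

The softmax constructions also give an output at every position. Use a separate group of heads for each position, and lower $s_1$ by a large constant when the query comes from another position. The counts then hold per position.

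## VI. Case Studies and Implications

### A. Synthetic Targets

For the example $\sin x_1+\sin x_2$ in [4], after rescaling to the unit square, three awake heads suffice with normalization. Five suffice in a bare layer with ReLU features. These numbers depend neither on the accuracy nor on the choice of continuous target. With four awake hard lookup heads, even the identity map of the square has error at least $1/36$.

The obstruction in Theorem 1 is not confined to rough targets. Once the families of heads and readouts are fixed, the error on $f_*$ is bounded below by some $\epsilon>0$. Any polynomial within $\epsilon/2$ of $f_*$ then has no $(nd,\epsilon/2)$-approximant.

### B. Average and Worst-Case Activity

One awake head does suffice on almost all of the domain. In the proof of Theorem 1(a), almost every choice of offsets makes each set $\{\chi_c=\chi_{c'}\}$, $c\ne c'$, null. As $\gamma\to0$, the set of inputs with two near centers therefore has measure tending to zero.

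So a uniformly accurate layer can have one awake head outside a set of arbitrarily small measure, while being forced to have $nd+1$ somewhere inside that set. Dormancy measured on sampled inputs, as in [3], need not reflect the worst case.

### C. Limits and Considerations

For the bare softmax layer with a bounded number of ReLU features per head, we have only placed the optimum between $nd+1$ and $2nd+1$. The matching bound $2nd+1$ is proved for hard lookup heads.

The error constants in Theorems 1(b), 2 and 3(a) come from compactness and are not explicit. The constructions use the position-dependent embedding (1), large weights, and a total number of heads that grows exponentially with $nd$. They do not address training, or the cost of finding the awake heads.

## VII. Conclusion

A single attention layer can act as a lookup table in which almost all heads are dormant, and the number of awake heads need not grow with the accuracy. With normalization this number is exactly $nd+1$, and no heads and readouts of bounded size do better, even for scalar targets. Without normalization, affine embeddings admit no such bound. ReLU features restore it at $2nd+1$, which is optimal for hard lookup heads.
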